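# Embodied Opinion Dynamics for Lane Merging: Almost Global Stability under Strong Damping or Slow Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the lane-merging controller of Tang and Xing (2026), in which a nonlinear opinion sets the lateral reference of a vehicle protected by dissipative barrier feedback. Stability of this loop was known locally, for two neighbors and a sufficiently fast opinion. We allow any number of non-cooperative neighbors with bounded relative motion and uniformly separated safety discs, and prove safety and ultimate boundedness for all gains. If the merging position is unobstructed, the gap stays away from its bifurcation value, and the opinion weight is steep enough, then local exponential input-to-state stability holds for every opinion time constant. The main result adds one of two conditions: an explicit damping bound, or a slow opinion together with limited variation of the spacings. Then, from almost every initial state, the asymptotic error is at most proportional to the asymptotic relative speed of the traffic. Some additional condition is necessary. When the merging position lies close enough behind the leader, an overdamped vehicle with a steep weight and a sufficiently fast opinion hesitates forever from an open set of initial states.

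## 1. Introduction

Nonlinear opinion dynamics describe a decision as a bifurcation of a continuous internal state (Bizyaeva et al., 2023). On a moving robot, the decision changes the motion, and the motion changes the evidence behind the decision. Whether the robot ever completes its task is therefore a global question about a feedback loop.

Reverdy and Koditschek (2018) use such a loop to generate recurrent tasks, and Amorim et al. (2024) use one to obtain adaptive decision thresholds. Sinhmar et al. (2026) prove safety and liveness for cooperating agents that modulate their speeds along prescribed paths. Closest to this paper, Tang and Xing (2026) couple a transcritical opinion to a second-order vehicle that merges between two non-cooperative neighbors. Their main result (Lemma 2) states safety and asymptotic stability. The stability proof is local, and it requires a steep opinion weight, a sufficiently fast opinion, and a vanishing relative velocity of the neighbors. Input-to-state stability (ISS) is asserted in a remark without proof.

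The safety layer of that design is the dissipative barrier feedback of Tang et al. (2023), which Chen et al. (2025) apply to cooperative platoons. For static obstacles and a fixed target, Smaili et al. (2024) identify the undesired limit points of such feedback and give a condition for their instability. Sawant and Tayebi (2025) obtain almost global stability with a distance-dependent damping gain. These results do not cover a target that moves in response to the vehicle. The almost global ISS theorem of Angeli and Praly (2011) does not apply directly either: no global Lyapunov function is known for the coupled loop, and its undesired rest points lie where the feedback is singular.

This paper gives a global analysis of the Tang–Xing loop. The controller is unchanged, except that its barrier term sums over all neighbors. The contributions are the following.

1. For any number of uniformly separated neighbors in bounded relative motion, and for all gains, we prove safety and an ultimate bound on the feedback that is independent of the initial state.
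2. For an unobstructed merging position, a nondegenerate gap and a steep weight, we prove local exponential ISS without time-scale separation. We prove almost global ISS if, in addition, the damping is strong, or the opinion is slow and the spacings vary little.
3. We prove that a steep weight and a fast opinion do not suffice for almost global convergence, by constructing an open set of solutions that never merge.

Section 2 gives the model and assumptions. Section 3 states and proves the main theorem, Section 4 constructs the hesitating solutions, and Section 5 concludes. Three technical lemmas are proved in the Appendix.

## 2. Vehicle Model and Problem Formulation

### 2.1 Vehicle model

The front axle of a second-order kinematic bicycle can be feedback linearized when the speed is nonzero and the steering angle lies in $(-\pi/2,\pi/2)$. As in Tang and Xing (2026), the analysis concerns the resulting model $\dot p=v$, $\dot v=u$ in $\mathbb R^2$. The longitudinal and lateral directions are $\rho=(1,0)^\top$ and $\eta=(0,1)^\top$.

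The target lane contains $N\ge2$ vehicles with positions $p_j$, velocities $v_j$ and accelerations $u_j$. The ego vehicle aims at the *slot* $p_1+r^\rho\rho$, where $r^\rho$ is a constant offset from the leader, Vehicle 1. We place the origin at the slot and write

$$e=(x,y)^\top=p-p_1-r^\rho\rho,\qquad \nu=v-v_1,\qquad q_j=x_j\rho=p_j-p_1-r^\rho\rho .$$

The traffic $q=(x_1,\dots,x_N)$ is a given function of time. For a safety radius $r>0$, let

$$d_j=\|e-q_j\|-r,\qquad g_j=\frac{e-q_j}{\|e-q_j\|},\qquad \phi_j=\frac{\dot d_j}{d_j}.$$

### 2.2 Problem formulation

Let $h>0$ be the distance between the lanes and $D=|x_1-x_2|$. With $u=u_1+\dot\nu$, the closed loop is

$$\dot e=\nu,\qquad \dot\nu=-k_p(e-y^*\eta)-k_v\nu-k_o\sum_{j=1}^N\phi_jg_j, \tag{1}$$

$$y^*=Y(z):=h(1-\tanh k_wz),\qquad \epsilon\dot z=z(\mu-z),\qquad \dot\mu=-k_\mu\mu+\sigma, \tag{2}$$

$$\sigma(e,q,\dot q)=\tanh\Big(-k\,\rho^\top g_1\,\rho^\top g_2\,(D-3r)\Big(\frac{\dot D}{D-r}+\epsilon_1\Big)\Big). \tag{3}$$

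All gains are positive. The state is $X=(e,\nu,z,\mu)$. Initial states are always taken with $z>0$ and all $d_j>0$.

**Assumption 1.** The traffic is $C^2$, and there are $L,L_1,\delta>0$ such that, at all times, $|x_j|\le L$, $|\dot x_j|\le L_1$, $|\ddot x_j|\le L_1$, and $|x_i-x_j|\ge2r+2\delta$ for $i\ne j$.

**Assumption 2.** At all times, $|D-3r|\ge\delta$ and $|x_j|\ge r+2\delta$ for every $j$.

Assumption 1 is a quantitative form of the boundedness and safe-spacing assumption of Tang and Xing. Assumption 2 keeps the slot unobstructed and excludes equilibria at the bifurcation point $\mu=0$, which their proof also excludes.

Under both assumptions, the signs of $x_j$, $x_i-x_j$ and $D-3r$ are constant. Hence $q$ remains in one of finitely many compact convex sets defined by the above inequalities. We fix this set and call it $\mathcal Q$.

The traffic is *favorable* if $x_1x_2(D-3r)<0$, and *unfavorable* otherwise. For a slot between Vehicles 1 and 2, favorable means $D>3r$. The problem is to determine from which initial states the vehicle merges in favorable traffic and waits in unfavorable traffic.

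We call $N,L,L_1,\delta,r,h,k_p,k_v,k_o,k,\epsilon_1$ the *data*. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the data and may change between lines. Differential inequalities hold almost everywhere.

## 3. Analysis of the Framework

We first record how the opinion behaves once the evidence has a definite sign.

**Lemma 1.** *Every solution defined on $[0,\infty)$ satisfies $z>0$, $\limsup|\mu|\le1/k_\mu$ and $\limsup z\le1/k_\mu$. Under Assumptions 1 and 2, for any $b,B>0$ there is $\sigma_0>0$ such that $|\sigma|\ge\sigma_0$ whenever*

$$\|e\|\le B,\qquad |x-x_1|\ge b,\qquad |x-x_2|\ge b,\qquad \|\dot q\|\le\epsilon_1r/4. \tag{4}$$

*Put $z_0=\sigma_0/(2k_\mu)$. If (4) holds for all large $t$, then one of the following holds:*

- *(i) eventually $\sigma<0$ and $\mu\le-z_0$, and $z\to0$;*
- *(ii) eventually $\sigma>0$ and $z_0\le z\le2/k_\mu$.*

**Proof.** The first claims follow from $|\sigma|\le1$ and comparison with a logistic equation. Under (4), we have $|\rho^\top g_j|\ge b/(B+L)$ for $j=1,2$, and the last factor in (3) is at least $\epsilon_1/2$. This gives $\sigma_0$. By continuity, $\sigma$ eventually has one sign, so $\limsup\mu\le-2z_0$ or $\liminf\mu\ge2z_0$. Logistic comparison gives (i) or (ii). ∎

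The main result follows. Item 3 is almost global ISS in the asymptotic-gain sense of Angeli (2004).

**Theorem 2.** *Consider (1)–(3) under Assumption 1.*

1. *For all positive gains, every solution exists for all $t\ge0$, has $d_j(t)>0$, and has $X$ and all $\phi_j$ bounded. There is $B$, depending only on the data, such that*
$$\limsup_{t\to\infty}\Big(\|e\|+\|\nu\|+\sum_j|\phi_j|\Big)<B.$$

2. *Let Assumption 2 also hold. For every $k_\mu$ there are $z_0,k_w^*>0$ such that the following holds for all $k_w\ge k_w^*$ and all $\epsilon>0$. Each constant $q\in\mathcal Q$ has an equilibrium $X^*(q)=(\bar y\eta,0,z^*,\mu^*)$. It satisfies $0<\bar y\le2h\exp(-2k_wz_0)$ in favorable traffic, and $(\bar y,z^*)=(h,0)$ in unfavorable traffic. The error $\tilde X(t)=X(t)-X^*(q(t))$ obeys*
$$\|\tilde X(t)\|\le\Gamma\exp(-\gamma t)\|\tilde X(0)\|+\Gamma\sup_{[0,t]}\|\dot q\| \tag{5}$$
*whenever $\|\tilde X(0)\|$ and $\sup\|\dot q\|$ are small enough. Here $\Gamma,\gamma>0$ depend only on the data and the gains.*

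3. *In the setting of item 2, one can choose $k_w^*$, $\Gamma$, and a constant $T^*$ depending only on the data, so that the following holds. Suppose that either*

   *(a) $\displaystyle k_v\ge\frac{2\Lambda}{r}\max\Big\{\sqrt{k_p},\frac{Nk_o}{r}\Big\}$, where $\Lambda=L+2r+2h$; or*

   *(b) $\epsilon k_\mu\ge T^*$, and $\limsup x_j-\liminf x_j\le2r$ for every $j$.*

   *Then, for each such traffic and Lebesgue almost every initial state,*
$$\limsup_{t\to\infty}\|\tilde X(t)\|\le\Gamma\limsup_{t\to\infty}\|\dot q(t)\|. \tag{6}$$
   *For these initial states, $\tilde X\to0$ if $\dot q\to0$, and the convergence is exponential if $\dot q$ decays exponentially.*

**Remark 1.** Condition (a) allows every $\epsilon>0$. Condition (b) allows all motion gains $k_p,k_v,k_o$, and its restriction on the traffic holds whenever the spacings converge. For such traffic, and any motion gains and $\epsilon$, one obtains (6) by raising first $k_\mu$ and then $k_w$.

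**Remark 2.** The exceptional set may depend on the traffic, and it cannot be removed. For constant favorable traffic, the basin of $X^*$ is contractible (Sontag, 1998), whereas the state space is not.

**Proof.**

*Proof of item 1).* Since $y^*\in[0,h]$, Lemma 4 in the Appendix applies to (1). The variables $\mu$ and $z$ are bounded because $|\sigma|\le1$, and $z$ cannot reach zero in finite time. This proves item 1.

For the rest of the proof, enlarge $B$ so that $B>h$. Take $z_0$ from Lemma 1 with

$$b=\min\Big\{\delta,\ \delta_1,\ \frac{r^2}{2(L+h)}\Big\},$$

where $\delta_1$ comes from Lemma 5 and is omitted if (a) fails. For $z\ge z_0$,

$$Y(z)+|Y'(z)|\le\vartheta:=4h(1+k_w)\exp(-2k_wz_0). \tag{7}$$

The number $\vartheta$ is independent of $\epsilon$ and tends to zero as $k_w\to\infty$.

*Proof of item 2).* In this part, constants may also depend on $k_\mu$.

In favorable traffic, $\sigma(y\eta,q,0)/k_\mu\ge2z_0$ for $y\in[0,h]$. By (7), the map $y\mapsto Y(\sigma(y\eta,q,0)/k_\mu)$ contracts $[0,h]$ with factor at most $1/2$ when $k_w$ is large. Let $\bar y$ be its fixed point and $z^*=\mu^*=\sigma(\bar y\eta,q,0)/k_\mu$. The bound on $\bar y$ follows from $Y(z)\le2h\exp(-2k_wz)$.

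In unfavorable traffic, take $\bar y=h$, $z^*=0$ and $\mu^*=\sigma(h\eta,q,0)/k_\mu\le-2z_0$. In both cases $X^*$ is Lipschitz on $\mathcal Q$, uniformly in large $k_w$.

Let $\mathcal R$ be the set of states with $|x|\le\delta$ and $\|e\|\le B$ that also satisfy $z_0\le z\le2/k_\mu$ in the favorable case, or $\mu\le-z_0$ in the unfavorable case. On $\mathcal R$ we have $d_j\ge\delta$, so

$$M(e):=k_vI+k_o\sum_j\frac{g_jg_j^\top}{d_j} \tag{8}$$

satisfies $k_vI\le M\le CI$. With tildes denoting components of $\tilde X$,

$$\dot{\tilde e}=\nu+O(\|\dot q\|),\qquad \dot\nu=-k_p\tilde e-M\nu+O\big(|Y(z)-Y(z^*)|+\|\dot q\|\big).$$

Let $W=(k_p\|\tilde e\|^2+\|\nu\|^2+c\,\tilde e^\top\nu)^{1/2}$ with $c$ small. Young's inequality and the Lipschitz continuity of $\sigma$ give

$$\dot W\le-c_1W+C_1\big(|Y(z)-Y(z^*)|+\|\dot q\|\big),\qquad \tfrac{d}{dt}|\tilde\mu|\le-k_\mu|\tilde\mu|+C_1(W+\|\dot q\|),$$

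with $c_1,C_1$ independent of $k_w$ and $\epsilon$. Put $b_1=c_1/(2C_1)$ and $b_2=b_1k_\mu/2$.

In the favorable case, $\epsilon\dot z/z=\tilde\mu-\tilde z$, and therefore

$$\epsilon\tfrac{d}{dt}|\ln(z/z^*)|\le-|\tilde z|+|\tilde\mu|+C\epsilon\|\dot q\|.$$

Choose $k_w^*$ so that $C_1\vartheta\le b_2/2$ for $k_w\ge k_w^*$. Then $\mathcal L=W+b_1|\tilde\mu|+b_2\epsilon|\ln(z/z^*)|$ satisfies

$$\dot{\mathcal L}\le-\tfrac{c_1}{2}W-b_2|\tilde\mu|-\tfrac{b_2}{2}|\tilde z|+C(1+\epsilon)\|\dot q\|.$$

In the unfavorable case, $\epsilon\dot z\le-z_0z$ and $|Y(z)-h|\le hk_wz$, and we take $\mathcal L=W+b_1|\tilde\mu|+2C_1hk_w\epsilon z/z_0$.

In both cases $\mathcal L$ is comparable to $\|\tilde X\|$ on $\mathcal R$, and

$$\dot{\mathcal L}\le-\gamma\mathcal L+\Gamma_1\|\dot q\|\quad\text{on }\mathcal R, \tag{9}$$

with constants depending on the data and the gains. Since $\mathcal R$ contains all states within a fixed distance of $X^*(q)$, (5) follows.

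*Proof of item 3).* We show that the reference eventually varies little, and then compare solutions with motions that have a constant reference.

*Step 1: limit motions.* Let $\mathcal M$ be the set of tuples $(e,\nu,q,\dot q,y^*,\phi)$ of functions on $\mathbb R$ with these properties:

- $q\in\mathcal Q$, and each $\dot x_j$ is bounded by $L_1$ and is $L_1$-Lipschitz;
- $e,\nu$ are Lipschitz, $y^*,\phi_j$ are measurable, $\|e\|,\|\nu\|,|\phi_j|\le B$, and $0\le y^*\le h$;
- $d_j\ge0$, and both (1) and $\dot d_j=\phi_jd_j$ hold almost everywhere.

These motions may slide along the boundary of a safety disc. We use locally uniform convergence for $(e,\nu,q,\dot q)$ and weak-$*$ convergence in $L^\infty$ for $(y^*,\phi)$. The equations are affine in $(y^*,\phi)$, so they pass to limits. By the Arzelà–Ascoli and Banach–Alaoglu theorems, $\mathcal M$ is compact and metrizable. Time translation is a continuous flow on it.

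By item 1, the translates of any solution, extended by constants to $t<0$, are precompact in this topology, and their $\omega$-limit set lies in $\mathcal M$.

We use three standard facts about flows on compact metric spaces (Conley, 1978; see also Hirsch et al., 2001).

- (F1) Every $\omega$-limit set is internally chain transitive.
- (F2) A Hausdorff limit of internally chain transitive sets is internally chain transitive. This follows from uniform continuity, since the flow times in a chain can be taken in $[T,2T]$.
- (F3) Let $\Omega$ be internally chain transitive, and let $K_1,\dots,K_m\subset\Omega$ be disjoint, compact and invariant. Suppose every other orbit in $\Omega$ has its $\alpha$-limit set in some $K_i$ and its $\omega$-limit set in some $K_l$ with $l<i$. Then $\Omega$ is one of the $K_i$.

*Step 2: frozen motions.* Call an element of $\mathcal M$ *frozen* if $q$ and $y^*$ are constant. Along it, $E=\frac12\|\nu\|^2+\frac{k_p}{2}\|e-y^*\eta\|^2$ satisfies

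$$\dot E=-k_v\|\nu\|^2-k_o\sum_j\phi_j^2d_j.$$

If $\nu\equiv0$, then $\phi_jd_j=0$ for all $j$, and at most one $d_j$ vanishes. By (1), either $e=y^*\eta$, or for some $j$

$$e=e_j^\pm(q,y^*):=q_j\pm r\frac{q_j-y^*\eta}{\|q_j-y^*\eta\|},\qquad k_o\phi_j=\mp k_p\big(\|q_j-y^*\eta\|\pm r\big).$$

As $(q,y^*)$ varies, these rest motions form disjoint compact sets $\mathcal K_0$ and $\mathcal K_j^\pm$. There are finitely many for each $(q,y^*)$. By LaSalle's argument, every frozen motion therefore tends to a rest motion in each time direction.

Since $\phi_j$ is bounded, $d_j$ is either identically zero or always positive. In the latter case,

$$\ln d_j(t+1)-\ln d_j(t)=\int_t^{t+1}\phi_j\,ds. \tag{10}$$

As $d_j$ is bounded above, such a motion can neither end in $\mathcal K_j^-$, where $\phi_j>0$, nor start in $\mathcal K_j^+$, where $\phi_j<0$. Because $E$ decreases, every nonconstant frozen motion is thus of one of three types:

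- (I) from $\mathcal K_j^+$ to $\mathcal K_j^-$, in which case it crosses the line $x=x_j$;
- (II) from $\mathcal K_j^-$ to $\mathcal K_0$;
- (III) from $\mathcal K_j^-$ to $\mathcal K_i^+$, with $\|q_i-y^*\eta\|+r<\|q_j-y^*\eta\|-r$.

In type (III) we have $|x_j|-|x_i|>2r$, because $s\mapsto(s^2+y^{*2})^{1/2}$ is increasing and 1-Lipschitz for $s\ge0$.

*Step 3: a dichotomy.* Let $\kappa$ be the constant of Lemma 6. We claim that $T^*$, $k_w^*$ and $\bar v>0$ can be chosen as follows. Under (a) or (b), every solution with $\limsup\|\dot q\|\le\bar v$ either satisfies $|x|\le\delta$ for all large $t$, or satisfies, for a fixed $j$ and all large $t$,

$$\|e-e_j^+(q,y^*)\|+\|\nu\|+\|\dot q\|\le\kappa. \tag{11}$$

Suppose not, and take a sequence of violating solutions, indexed by $n$, with $\limsup_t\|\dot q_n\|\to0$. In case (a), $k_\mu$ is fixed, $k_w\to\infty$, and $\epsilon$ is arbitrary. In case (b), $\epsilon k_\mu\to\infty$ and $k_w$ is arbitrary. In both cases,

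$$\lim_{n\to\infty}\limsup_{t\to\infty}\max_{s\in[t,t+1]}|y_n^*(s)-y_n^*(t)|=0. \tag{12}$$

Indeed, in case (a), Lemmas 5 and 1 show for large $n$ that either $y_n^*\to h$ or $\limsup y_n^*\le\vartheta$. In case (b), $s\operatorname{sech}^2s\le1/2$ gives

$$\limsup|\dot y^*|=\limsup\frac h\epsilon\,k_wz\operatorname{sech}^2(k_wz)\,|\mu-z|\le\frac{h}{\epsilon k_\mu}.$$

Along a subsequence, the $\omega$-limit sets $\Omega_n\subset\mathcal M$ converge in the Hausdorff metric to a set $\Omega$. It is internally chain transitive by (F1) and (F2), and it consists of frozen motions by (12).

In case (a), Lemma 5 gives $|x-x_j|\ge\delta_1$ on $\Omega$, so type (I) is absent. List $\mathcal K_0$ first, then all $\mathcal K_j^+$, then all $\mathcal K_j^-$.

In case (b), a further subsequence gives numbers $\ell_j$ with $\big||x_j|-\ell_j\big|\le r$ on $\Omega$. Type (III) then requires $\ell_j>\ell_i$. List $\mathcal K_0$ first, followed by the pairs $(\mathcal K_j^-,\mathcal K_j^+)$ in order of increasing $\ell_j$.

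In either list, every nonconstant motion in $\Omega$ runs from a later set to an earlier one. By (F3), $\Omega$ lies in a single one of these sets. For large $n$ we obtain the following.

- If $\Omega\subset\mathcal K_j^-$, then $\int_0^1\phi_j\ge k_p\delta/k_o$ on $\Omega_n$. By (10), $d_j$ is unbounded along the $n$th solution, contradicting item 1.
- If $\Omega\subset\mathcal K_0$, then $|x|\le\delta/2$ on $\Omega_n$, so the $n$th solution eventually has $|x|\le\delta$.
- If $\Omega\subset\mathcal K_j^+$, consider the left side of (11) at time zero with $y^*$ replaced by $\int_0^1y^*$. This continuous function vanishes on $\Omega$ and is therefore uniformly small on $\Omega_n$. By (12), the $n$th solution eventually satisfies (11).

Each case is a contradiction, which proves the claim.

*Step 4: conclusion.* Decrease $\bar v$ so that $\bar v<\epsilon_1r/4$, and suppose $\limsup\|\dot q\|\le\bar v$. By Lemma 6, alternative (11) occurs only for a null set of initial states. Every other solution eventually has $|x|\le\delta$, where $\sigma$ has the sign of $-x_1x_2(D-3r)$. By Lemma 1, it eventually remains in $\mathcal R$. Then (9) gives (6) and the convergence statements.

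If $\limsup\|\dot q\|>\bar v$, the ultimate bounds of item 1 and Lemma 1 give (6) for every solution, after enlarging $\Gamma$. ∎

## 4. Hesitation under Fast Opinions

This section shows that item 3 fails if both (a) and (b) are dropped. When the vehicle starts to merge, the barrier of Vehicle 2 pushes it forward, past the leader. The opinion collapses, the vehicle returns to its lane, and the process repeats.

**Theorem 3.** *Fix positive $h,\ell,k_p,k_v,k_o,k_\mu,k,\epsilon_1$ with $k_v^2\ge4k_p$. Let $N=2$, $x_1\equiv a$ and $x_2\equiv-\ell$. There are $a_0,C>0$ with the following property. For $0<r<a<a_0$ and $k_w\ge a^{-2}$, there is $\epsilon^*>0$ such that, for every $0<\epsilon<\epsilon^*$, all solutions from a nonempty open set of initial states satisfy*

$$\|e(t)-h\eta\|\le Ca^{1/4}\qquad\text{for all }t\ge0.$$

For small $a$, this traffic is favorable and satisfies both assumptions. For large $k_w$, the merged equilibrium is therefore locally exponentially stable, yet these solutions never approach it. The gains $k_p=0.7$, $k_v=2$ simulated by Tang and Xing satisfy the hypothesis, although the geometry required here is special.

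**Proof.** Put $\iota=a^{1/4}$. Asymptotic notation refers to $a\to0$ and is uniform in $r$ and $k_w$. In this proof, $\tilde e=(x,\tilde y)^\top=e-h\eta$ and $w=\tanh k_wz$. With $M$ from (8),

$$\ddot{\tilde e}+M(e)\dot{\tilde e}+k_p\tilde e=-k_phw\eta,\qquad \sigma=\tanh\big((a-x)G(e)\big),$$

$$G(e)=\frac{k\epsilon_1(D-3r)(x+\ell)}{\|e-q_1\|\,\|e-q_2\|}.$$

Let $M^0=(M_{il})$, $G_0$, $G_x$ and $G_y$ be the values of $M$, $G$ and the partial derivatives of $G$ at $a=r=0$, $e=h\eta$. Direct inspection gives

$$M^0\ge k_vI,\qquad M_{12}>0,\qquad G_0>0,\qquad G_x>0,\qquad G_y<0.$$

Let $\mu_0=\sigma(h\eta,q,0)/k_\mu\asymp a$ and $\Xi=(\tilde e,\nu,\mu-\mu_0)$. Call the motion *free* when $w=0$. For free motion, $\Xi=0$ is locally exponentially stable, uniformly in small $a$.

We use the variable $\lambda=\epsilon\ln z$, familiar from the theory of bifurcation delay (Hsu, 2017), and the open set

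$$\mathcal O=\{\|\Xi\|<a^2,\ -2a^2<\lambda<-a^2\}.$$

*Step 1: the limit $\epsilon\to0$.* Fix $a,r,k_w$, and take solutions starting in $\mathcal O$ with $\epsilon\to0$. By Lemma 4, along a subsequence $\Xi$ converges locally uniformly, $w$ converges weak-$*$, and $\lambda(0)\to\lambda_0<0$. With $S(t)=\int_0^t\mu$, equation (2) gives

$$\frac1{z(t)}=\exp\Big(-\frac{\lambda(0)+S(t)}\epsilon\Big)+\frac1\epsilon\int_0^t\exp\Big(\frac{S(s)-S(t)}\epsilon\Big)ds.$$

By Laplace's method, the limit satisfies $\lambda(t)=S(t)-\max\{-\lambda_0,\max_{[0,t]}S\}$. It has $w=0$ where $\lambda<0$. It has $w(t)=\tanh k_w\mu(t)$ if $S(t)>-\lambda_0$ and $\mu>0$ on $[0,t]$.

We show that every such limit is in $\mathcal O$ at some time $t\ge1$, with $\|\tilde e\|\le C\iota$ until then. Since $\mathcal O$ is open, it follows by contradiction that, for all small $\epsilon$, every solution starting in $\mathcal O$ does the same with $2C$ in place of $C$. Iteration then proves the theorem.

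*Step 2: the attempt to merge.* The limit is initially free, with $\Xi=O(a^2)$ and $\mu\ge\mu_0/2$, until $\lambda$ reaches zero. Restart time there. For $t=O(\iota)$, successive integration gives $\nu=O(\iota)$, $\tilde y,\dot x=O(\iota^2)$, $x=O(\iota^3)$, and

$$\dot y=-k_ph\int_0^tw+O(\iota^2),\qquad \ddot x=-M_{12}\dot y+O(\iota^2),\qquad \dot\mu=-G_0x+O(\iota^4).$$

Hence, with $c_0=G_0M_{12}k_ph$,

$$\mu(t)=\mu_0-\frac{c_0}{6}\int_0^t(t-s)^3w(s)\,ds+O(\iota^5).$$

Until $\mu$ first equals $\iota^6$, we have $k_w\mu\ge\iota^{-2}$, so $w=1-o(1)$. This level is therefore reached at time $(1+o(1))(24\mu_0/c_0)^{1/4}\asymp\iota$. Around that time $\dot\mu\le-c\iota^3$, so $\mu$ vanishes $O(\iota^3)$ later. At that instant,

$$v_0:=-\dot y\asymp\iota,\qquad \dot x\asymp\iota^2,\qquad x\asymp\iota^3,\qquad \tilde y=O(\iota^2),\qquad \dot\mu<0, \tag{13}$$

and the first three quantities are positive. Moreover, $\chi=\dot x+M_{11}x+M_{12}\tilde y$ satisfies

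$$\dot\chi=-k_px-\rho^\top(M(e)-M^0)\nu, \tag{14}$$

so $\chi=O(\iota^4)$ at that instant.

*Step 3: the retreat.* Restart time at this zero of $\mu$. By (13), $\lambda(t)=\int_0^t\mu$ becomes negative, and the motion is free as long as it stays negative. We also have

$$\dot\lambda+k_\mu\lambda=J(t):=\int_0^t\sigma\,ds.$$

We prove that $J<0$ on $(0,1/\iota]$ along the free continuation, so that the motion is indeed free on this interval.

Let $\hat e=(\hat x,\hat y)^\top$ solve $\ddot{\hat e}+M^0\dot{\hat e}+k_p\hat e=0$ with $\hat e(0)=0$ and $\dot{\hat e}(0)=-\eta$. Variation of constants and (13) give

$$(\tilde e,\nu)=v_0(\hat e,\dot{\hat e})+O(\iota^2\exp(-ct)). \tag{15}$$

We need two properties of $\hat e$. First, the Laplace transform of $\int_0^t\hat x$ is $M_{12}/\det(s^2I+sM^0+k_pI)$. Its four poles are real and negative, because the eigenvalues of $M^0$ are at least $2\sqrt{k_p}$. Thus $\int_0^t\hat x$ is a positive multiple of a convolution of exponentials, and it is positive for $t>0$.

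Second, let $P=\int_0^\infty\hat e\hat e^\top$, $A=\int_0^\infty\dot{\hat e}\hat e^\top$ and $V=\int_0^\infty\dot{\hat e}\dot{\hat e}^\top$. Integration by parts gives

$$A^\top=-A,\qquad M^0A=V-k_pP,\qquad M^0V+VM^0=\eta\eta^\top.$$

The first two identities imply $M^0A+AM^0=0$, so $A=0$ and $V=k_pP$. The third then gives $M_{11}P_{11}+M_{12}P_{12}=0$. Since $P_{11}>0$, we get $P_{12}<0$, and hence $c_2:=G_xP_{11}+G_yP_{12}>0$.

Now integrate (14) and insert (15). The quadratic part of its last term integrates over $[0,\infty)$ to a linear combination of entries of $A$, which is zero. Therefore

$$\int_0^tx=v_0\int_0^t\hat x+O\big(\iota^2\exp(-ct)+\iota^3\big).$$

Since $\sigma=-G_0x-G_xx^2-G_yx\tilde y+O(a+\|\tilde e\|^3)$, it follows for $t\le1/\iota$ that

$$-J(t)=v_0G_0\int_0^t\hat x+c_2v_0^2+O\big(\iota^2\exp(-ct)+\iota^3\big). \tag{16}$$

For $t\ge t_2$, with $t_2$ a large constant, the second term dominates the error. On $[t_1,t_2]$, for any fixed $t_1>0$, the first term dominates it when $a$ is small. Finally, $\ddot x=v_0\ddot{\hat x}+O(\iota^2)$ and $\ddot{\hat x}(0)=M_{12}>0$. For a small fixed $t_1$, (13) thus gives $x\ge x(0)>a$, and hence $\sigma<0$, on $[0,t_1]$. This proves $J<0$ on $(0,1/\iota]$.

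*Step 4: the return.* At $t=1/\iota$ we have $\|\Xi\|=O(\exp(-c/\iota))=o(a^2)$, and $-\lambda=(\mu-J)/k_\mu\asymp\iota^2$ by (16). The motion remains free, with $\Xi=o(a^2)$, while $\lambda$ increases at a rate of at least $\mu_0/2$. When $\lambda=-3a^2/2$, the state is in $\mathcal O$. Throughout, $\|\tilde e\|\le C\iota$. ∎

## 5. Conclusions

For separated traffic in bounded relative motion, the embodied opinion controller is safe for all gains. With an unobstructed slot, a nondegenerate gap and a steep weight, it is locally exponentially ISS at every opinion speed, and almost globally ISS under condition (a) or (b). A fast opinion is thus unnecessary for local stability, and it can prevent merging altogether.

We do not claim that (a) is tight, and $T^*$ and $k_w^*$ are not computed explicitly. Sharp thresholds, input saturation, and convergence among neighbors that react to the ego vehicle are left for future work.

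## Appendix

The first lemma uses the quantity $\dot d+k_o\ln d$ to exclude contact, as in Tang et al. (2023) and in lubrication models (Lefebvre, 2009). That argument needs bounded forcing, so the main task is to bound the energy supplied by moving neighbors.

**Lemma 4.** *Under Assumption 1, consider (1) with any continuous reference $y^*(t)\in[0,h]$. On bounded time intervals, $e$, $\nu$ and $1/d_j$ are bounded, uniformly over references and over compact sets of safe initial states. On $[0,\infty)$, the functions $e,\nu,\phi_j$ are bounded, with ultimate bounds that depend only on the data.*

**Proof.** Let $\Pi(e)$ be $e$ minus its projection onto the disc of radius $L+r$ about the origin. Then $\Pi$ is 1-Lipschitz, $\Pi^\top e\ge\|\Pi\|^2$, and $\|\Pi\|\le d_j$. In particular, $|\phi_j|\|\Pi\|\le\|\nu\|+L_1$. For small $b_0>0$, the function

$$H=1+\tfrac12\|\nu\|^2+\tfrac{k_p}2\|e\|^2+b_0\Pi^\top\nu$$

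is at least $1$ and is comparable to $1+\|e\|^2+\|\nu\|^2$. Young's inequality gives

$$\dot H\le-cH+C+\sum_j(P_j-k_o\phi_j^2d_j),\qquad P_j=-k_o\phi_jg_j^\top\dot q_j. \tag{17}$$

Let $I$ be a compact interval of existence of length at most one, and let $A=\max_I\sqrt H$. Dropping the index $j$ from $P,d,g,\phi$, we claim that

$$\int_IP\le k_o\int_I\phi^2d+CA. \tag{18}$$

Where $d\le\delta$, all other distances are at least $\delta$. There, $\dot\nu=F-k_o\phi g$ with $\|F\|\le CA$, and

$$\ddot d=-k_o\phi+\alpha_0,\qquad \alpha_0=g^\top(F-\ddot q_j)+\frac{\|\nu-\dot q_j\|^2-\dot d^{\,2}}{r+d}\ge-CA. \tag{19}$$

Put $K=1+4L_1/k_o$ and $\delta'=\delta\exp(-K)$. Let $\psi(d)$ equal $1$ for $d\le\delta'$, equal $0$ for $d\ge\delta$, and be affine in $\ln d$ between these values. Write $s^-=\max\{-s,0\}$. Since $|\psi'|\le1/(Kd)$, (19) gives

$$\tfrac d{dt}\big(\psi\,(\dot d)^-\big)\le\phi^2d/K-k_o\psi\phi^-+CA.$$

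Integrating, we obtain

$$k_o\int_{I\cap\{d<\delta'\}}\phi^-\le CA+\frac1K\int_I\phi^2d. \tag{20}$$

We now split $I$ into three parts.

- On a component of $I\cap\{d<\delta'\}$ with $d=\delta'$ at both ends, $\int\phi=0$, so $\int P\le2L_1k_o\int\phi^-$. By (20), these components together contribute at most $CA+\frac{k_o}2\int_I\phi^2d$.
- There are at most two other components. On each, $P=\dot q_j^\top(\dot\nu-F)$, and integration by parts bounds $\int P$ by $CA$.
- Where $d\ge\delta'$, we have $P\le\frac{k_o}2\phi^2d+C$.

This proves (18). Together with (17), it gives $H(t_1)-H(t_0)\le-c\int_{t_0}^{t_1}H+CA$ for every $[t_0,t_1]\subset I$. If $I$ starts at $t$, then $A^2\le H(t)+CA$, so $A\le C\sqrt{H(t)}$.

Thus $H$ is bounded on bounded time intervals. Where $d\le\delta$, the derivative of $\dot d+k_o\ln d$ is $\alpha_0$, which is then bounded. Hence $1/d$ is bounded on bounded intervals, with the stated uniformity, and the solution is global.

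On $I=[t,t+1]$ we also have $H\ge H(t+1)-CA$. Therefore

$$(1+c)H(t+1)\le H(t)+C\sqrt{H(t)},$$

which gives boundedness of $H$ and a uniform ultimate bound.

Finally, let $A_1$ bound $|\dot d|$ and, where $d\le\delta$, also $|\alpha_0|$. By (19), $\Phi=\phi\exp(-\dot d/k_o)$ satisfies

$$d\,\dot\Phi=-(k_o+d\alpha_0/k_o)\Phi+\alpha_0\exp(-\dot d/k_o)\qquad\text{where }d\le\delta.$$

A large value of $|\Phi|$ forces $d$ to be small. Hence $\frac d{dt}|\Phi|\le-|\Phi|$ above a threshold that depends only on $A_1$ and the data. This bounds $\phi$. Using the ultimate value of $A_1$ gives the uniform ultimate bound. ∎

The next lemma rests on the fact that a strongly damped vehicle eventually passes a neighbor only in the direction of the slot.

**Lemma 5.** *Under Assumptions 1 and 2 and condition (a), there is $\delta_1>0$, depending only on the data, such that every solution with $\limsup\|\dot q\|\le\delta_1$ eventually satisfies $|x-x_j|\ge\delta_1$ for all $j$.*

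**Proof.** Let $\mathcal M_0\subset\mathcal M$ be the compact invariant set of motions with $\dot q\equiv0$. Their references are arbitrary. Since $\Lambda>3r$, condition (a) gives $k_p/k_v^2\le1/36$ and $Nk_o/(rk_v)\le1/6$.

Let $Q$ and $V$ be the maxima of $\|e\|+h$ and $\|\nu\|$ over $\mathcal M_0$. On $\mathcal M_0$ we have $\phi_jg_j^\top\nu=\phi_j^2d_j\ge0$, so (1) gives $V\le k_pQ/k_v$. Thus $\xi=e+\nu/k_v$ satisfies $\|\xi-e\|\le Q/36$.

Consider a motion and a time at which $\|\xi\|$ attains its maximum over $\mathcal M_0$. Either $\|e\|\le L+2r$ there, or all $d_j\ge r$ at nearby times. In the second case,

$$\|k_v\dot\xi+k_p\xi\|\le k_p(Q/36+h+Q/6),$$

and maximality forces $\|\xi\|\le Q/36+h+Q/6$. Both cases give $Q\le\Lambda+2Q/9$, so $Q\le9\Lambda/7$. By (a),

$$\frac V{k_vr}\le\frac{9r}{28\Lambda}\le\frac3{28},\qquad \frac{Nk_oV}r\le\frac9{14}k_pr. \tag{21}$$

Take a motion in $\mathcal M_0$ with $x(0)=x_j$. Use polar coordinates $(R,\theta)$ about $q_j$, with $\theta(0)=0$, oriented so that $g^\perp=\partial_\theta g_j$ equals $-\operatorname{sign}(x_j)\rho$ at $\theta=0$. The tangential velocity $m=R\dot\theta$ satisfies

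$$\dot m=-(k_v+\dot R/R)m+f,\qquad f=k_p(y^*\eta-q_j)^\top g^\perp-k_o\sum_{i\ne j}\phi_ig_i^\top g^\perp.$$

In the sector $|\theta|\le r/(2\Lambda)$ we have $\cos\theta\ge0.98$ and $h|\sin\theta|\le r/4$. There, $d_i\ge2r\cos\theta-r\ge0.96r$ for $i\ne j$. By (21),

$$k_v+\frac{\dot R}R\ge\frac{25}{28}k_v,\qquad f\ge k_pr\Big(0.98-0.25-\frac9{14\cdot0.96}\Big)>0.06\,k_pr.$$

Suppose $m(0)\le0$. Going backward in time, $m$ stays nonpositive as long as the motion stays in the sector. Integration over $[t,0]$ then gives

$$V\ge m(0)-m(t)\ge\tfrac{25}{28}k_vr|\theta(t)|+0.06\,k_pr|t|.$$

By (21), $|\theta(t)|\le9r/(25\Lambda)$, so the motion never leaves the sector in backward time. The inequality then fails for large $|t|$. Hence $m(0)>0$, that is, $\operatorname{sign}(x_j)\dot x(0)<0$.

By compactness of $\mathcal M$, there is $\delta_1>0$ such that every motion in $\mathcal M$ with $\sup\|\dot q\|\le\delta_1$ satisfies

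$$|x-x_j|\le\delta_1\quad\Longrightarrow\quad\operatorname{sign}(x_j)(\dot x-\dot x_j)\le-2\delta_1.$$

This applies to the $\omega$-limit set of the given solution. For large $t$, the solution itself therefore satisfies the implication with $-\delta_1$ on the right. From then on, it leaves each strip $|x-x_j|\le\delta_1$ in finite time and cannot re-enter it. ∎

The last lemma adapts the classical invariant-cone argument for saddle points to the singular boundary $d_j=0$.

**Lemma 6.** *Under Assumptions 1 and 2, there is $\kappa>0$, depending only on the data, with the following property. For every $k_\mu$, all $k_w$ above a threshold depending only on $k_\mu$ and the data, every $\epsilon>0$, and every traffic, the initial states whose solutions satisfy (11) for some $j$ and all large $t$ form a null set.*

**Proof.** At $e_j^+$, we have $|x-x_i|\ge r^2/(L+h)$ for all $i$. For small $\kappa$, Lemma 1 therefore applies to the solutions in question. Given $\kappa'>0$, each of them satisfies, from some integer time $T$ onward, (11), $|\phi_j|\le B$, and one of

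$$\text{(i)}\ \ \mu\le-z_0,\ z\le\kappa';\qquad\qquad\text{(ii)}\ \ z_0\le z\le2/k_\mu.$$

Fix $j$, $T$ and the alternative. The corresponding states at time $T$ form a relatively closed set $\mathcal Z$. The solution map from time $0$ to time $T$ is a diffeomorphism onto its image, so it suffices to show that $\mathcal Z$ is null.

*The opinion.* Take two solutions from $\mathcal Z$ with equal $(z,\mu)$ at time $T$. A prime marks the second solution, and $\Delta$ denotes their difference. All suprema below are over $[T,t]$. From (2), $|\Delta\mu(t)|\le(C/k_\mu)\sup\|\Delta e\|$.

In case (i), $\epsilon\Delta\dot z=(\mu-z-z')\Delta z+z'\Delta\mu$, so $|\Delta z|\le(\kappa'/z_0)\sup|\Delta\mu|$. In case (ii), $\epsilon\frac d{dt}\Delta\ln z=\Delta\mu-\Delta z$, so $|\Delta\ln z|\le\sup|\Delta\mu|/z_0$. Choose $k_w$ large using (7), and then choose $\kappa'$ small. In both cases we obtain, independently of $\epsilon$,

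$$|y^*-y_0|\le\kappa,\qquad |\Delta y^*(t)|\le\kappa\sup\|\Delta e\|, \tag{22}$$

where $y_0=h$ in case (i) and $y_0=0$ in case (ii).

*Coordinates.* Drop the index $j$ from $d,g,\phi$. Write $g=(\cos\theta,\sin\theta)^\top$, $g^\perp=\partial_\theta g$, $\nu=ng+mg^\perp$, and $s=d\exp(n/k_o)$. With $F$ as in Lemma 4 and $\alpha=g^\top F+m\dot\theta$,

$$\dot\theta=\frac{m-\dot q_j^\top g^\perp}{r+d},\qquad \dot m=F^\top g^\perp-n\dot\theta,\qquad \dot s=\frac{\alpha s}{k_o},\qquad \dot n=\alpha-k_o\phi,$$

where $d\phi=n-g^\top\dot q_j$. Apart from $\phi$, all these expressions are smooth in $(\theta,m,n,s,y^*)$ across $s=0$, with uniformly bounded derivatives.

At each time, both solutions are within $O(\kappa)$ of the rest state at $e_j^+(q,y_0)$. Hence $\alpha\le-k_pr$ for small $\kappa$. Put $Z=|\Delta n|+|\Delta s|+|\Delta y^*|$. The mean value theorem gives

$$\Delta\dot\theta=\frac{\Delta m}r+R_1,\qquad \Delta\dot m=k_p\|q_j-y_0\eta\|\,\Delta\theta-\beta(t)\Delta m+R_2, \tag{23}$$

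where $0<\beta(t)\le\bar\beta$, the constant $\bar\beta$ depends only on the data, and

$$|R_1|+|R_2|\le C\big(Z+\kappa|\Delta\theta|+\kappa|\Delta m|\big).$$

*The cone.* Suppose the two states at time $T$ differ only in $\theta$, with $\Delta\theta>0$. Put $U=2r\bar\beta\Delta\theta+\Delta m$, and consider the maximal interval starting at $T$ on which

$$\Delta\theta\ge0,\qquad \Delta m\ge0,\qquad Z\le\sqrt\kappa\,U.$$

On this interval, $R_1,R_2=O(\sqrt\kappa U)$. For small $\kappa$, (23) gives $\dot U\ge cU$. It also gives $\Delta\dot\theta>0$ where $\Delta\theta=0$, and $\Delta\dot m>0$ where $\Delta m=0$. Thus the interval can end only through the third inequality.

Since $U$ increases and $\|\Delta e\|\le CU$, (22) gives $|\Delta y^*|\le C\kappa U$. Next,

$$k_o\Delta\dot s=\alpha\Delta s+s'\Delta\alpha=\alpha\Delta s+O(\kappa U),$$

so $|\Delta s|\le C\kappa U$. From $d=s\exp(-n/k_o)$ we then get $|\Delta d|\le C\kappa U$. Finally, $d\,\Delta\phi=\Delta n-\dot q_j^\top\Delta g-\phi'\Delta d$, and therefore

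$$\Delta\dot n=-\frac{k_o}d\big(\Delta n+O(\kappa U)\big).$$

This gives $|\Delta n|\le C\kappa U$, however small $d$ becomes.

Altogether, $Z\le C\kappa U<\sqrt\kappa\,U$ for small $\kappa$. The interval is therefore $[T,\infty)$, and $U$ grows exponentially. This is impossible, since both solutions remain within $O(\kappa)$ of the same rest state.

Thus $\mathcal Z$ contains at most one point for each value of $(m,n,s,z,\mu)$. By Fubini's theorem, it is null. ∎
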